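# A weak Asplund space with nonfragmentable dual in ZFC and generic convergence for a class of equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Generic uniqueness theorems for equilibrium problems usually rest on a metric on the constraint set, through the Fort theorem or its counterpart for fragmentable spaces. We prove from the usual axioms of set theory (ZFC) that such a metric is not necessary: there is a nonfragmentable compact space $K$ such that $C(K)$ is weak Asplund. Earlier weak Asplund spaces with nonfragmentable duals required additional set-theoretic assumptions. More generally, consider a monotone equilibrium problem on a closed subset of $K$, or one on a weak* compact set of measures on $K$ that is given by a continuous monotone bifunction and a lower semicontinuous cost. For a generic perturbation in $C(K)$ it has at most one solution, and its approximate solutions converge if the bifunction is upper semicontinuous. We apply this to minimization problems, variational inequalities and saddle point problems.

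**Keywords:** Equilibrium problems; Generic uniqueness; Generic convergence; Weak Asplund space; Fragmentability

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] contains minimization problems, variational inequalities and zero-sum games. We consider it in the following form. Let $E$ be a real Banach space and $X\subset E^*$ a nonempty weak* compact set. Let $f:X\times X\to\mathbb R$ be a bifunction and $\varphi:X\to(-\infty,+\infty]$ a proper lower semicontinuous function. Given $h\in E$,

$$
\text{find }x\in\operatorname{dom}\varphi\text{ such that }\ f(x,y)+\varphi(y)-\varphi(x)\ge\langle h,y-x\rangle\quad\text{for all }y\in X. \tag{EP$_h$}
$$

The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$.

Generic uniqueness for monotone problems has been studied in many settings; see, for example, [2, 3]. Qiu, Jia and Peng [4] proved that most problems in a class of monotone equilibrium problems on a compact metric space have a unique solution. They deduced that approximate solutions converge, even when the bifunction and the solving method are both inexact. Their proof uses perturbations of the form $h(y)-h(x)$, and the metric enters through the Fort theorem [5].

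Weak* compact constraint sets need not be metrizable. The standard substitute is fragmentability, introduced by Jayne and Rogers [6], for which Ribarska [7] proved a counterpart of the Fort theorem. If the dual ball of $E$ is fragmentable, then every minimization problem of the above form has a unique solution for generic $h$. This uniqueness property says exactly that $E$ is a *weak Asplund space*. Separable spaces, Asplund spaces, weakly compactly generated spaces, and spaces with a Gâteaux smooth norm or a Lipschitz Gâteaux smooth bump all have fragmentable duals [8–10]. Does generic uniqueness always come from a fragmenting metric?

The known negative answers depend on additional axioms. Building on Kalenda's compact spaces [11], Kenderov, Moors and Sciffer [12] obtained a weak Asplund space with nonfragmentable dual. They assumed that there is an uncountable set of reals into which every continuous map from a Baire metric space is somewhere constant. Todorcevic [13] showed that a large cardinal axiom rules out such sets. Further examples, due to Kalenda [14] and to Kalenda and Kunen [15], use assumptions whose consistency is derived from a measurable cardinal; see also the survey [16]. The ZFC example of Moors and Somasundaram [17] has dense differentiability but is not weak Asplund. As far as we know, it has remained open whether some consistent axiom could make fragmentability of the dual equivalent to the weak Asplund property.

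Our aim is to exclude this possibility. We prove in ZFC that there is a nonfragmentable compact space $K$ such that $E=C(K)$ is weak Asplund. Moreover, for monotone $f$, the problem (EP$_h$) has at most one solution for generic $h$, provided that either $X\subset K$ or $f$ is continuous.

The space $K$ is obtained by doubling $\aleph_1$ points of the Cantor set, as in [11]. The proof divides into two cases according to a simple property of integer sequences. In one case we choose the doubled points so that a solution map generically misses them. In the other case we make the space of measures on $K$ hereditarily separable and show that this forces uniqueness. The second construction uses the closure-preserving idea of the Kunen line [18, 19], which Todorcevic [20] carried out under $\mathfrak b=\aleph_1$. Split Cantor sets without a linear order were also used by Koszmider [21].

Section 2 contains definitions and three lemmas. Section 3 constructs $K$. Section 4 proves generic uniqueness and convergence. Applications are given in Section 5, and Section 6 is a conclusion.

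## 2 Preliminaries

We write $\omega=\{0,1,\dots\}$ and denote the first uncountable ordinal by $\omega_1$. An ordinal is identified with the set of smaller ordinals. For a compact Hausdorff space $K$, the space $M(K)=C(K)^*$ of signed Radon measures always carries the weak* topology. Points of $K$ are identified with their Dirac measures.

**Definition 2.1** ([6, 8])

(1) A topological space is *fragmentable* if it carries a metric, not necessarily related to its topology, such that every nonempty subset has nonempty relatively open subsets of arbitrarily small diameter.

(2) A Banach space is *weak Asplund* if every continuous convex function on an open convex subset is Gâteaux differentiable on a residual subset of its domain.

**Banach category theorem** (see [22]) *Let $B$ be a subset of a metric space, and let $V$ be the union of all open sets whose intersection with $B$ is meager. Then $B\cap V$ is meager.*

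*Remark 2.1* A space is *hereditarily separable* if all its subspaces are separable. This property is preserved by continuous images, countable unions and products with a second countable space. A countable product has it if all finite subproducts do. For the last two facts, given a subset, choose a countable part with dense projection for each basic open set of the second countable factor, respectively for each finite subproduct. A space fails to be hereditarily separable exactly when it contains a *left-separated* sequence $(z^\beta)_{\beta<\omega_1}$, that is, one in which no term lies in the closure of the earlier terms.

Let $P=\{0,1\}^\omega$. The *cylinder* $[p|n]$ consists of the points with the same first $n$ digits as $p$. Given a set $A=\{a_\alpha:\alpha<\omega_1\}$ of distinct points of $P$, put

$$
K'=\{a_\alpha^i:\alpha<\omega_1,\ i=0,1\},\qquad K=(P\setminus A)\cup K'.
$$

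Let $\pi:K\to P$ send $a_\alpha^0$ and $a_\alpha^1$ to $a_\alpha$ and fix the other points. We call $\alpha$ the *index* of $a_\alpha$ and of $a_\alpha^i$. The sets $\pi^{-1}(p)$ are the *fibers*.

**Definition 2.2** Let $u_\alpha:K\to\{0,1\}$, $\alpha<\omega_1$, be functions. Let $\mathcal A_\alpha$ be the algebra of sets generated by the preimages of cylinders and the sets $\{u_\xi=1\}$, $\xi<\alpha$. Suppose that for all $\alpha$, $i$ and $n$,

$$
u_\alpha(a_\alpha^i)=i,\qquad \{u_\alpha=1\}\setminus\pi^{-1}[a_\alpha|n]\in\mathcal A_\alpha. \tag{2.1}
$$

Then $K$, with the topology having $\bigcup_\alpha\mathcal A_\alpha$ as a base, is called a *splitting of $P$ over $A$*.

In the next three lemmas, $K$ is a splitting of $P$ over $A$.

**Lemma 1** *The space $K$ is compact Hausdorff. The sets $\pi^{-1}[p|n]$ form a neighborhood base at $p\notin A$, and the sets $\pi^{-1}[a_\alpha|n]\cap\{u_\alpha=i\}$ form one at $a_\alpha^i$. The space $C(K)$ has density at most $\aleph_1$, and each $h\in C(K)$ is constant on all but countably many fibers.*

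*Proof* The generating sets are clopen and separate points. Let $\mathcal U$ be an ultrafilter on $K$, and let $p=\lim_{\mathcal U}\pi$. If $p\notin A$, put $z=p$. If $p=a_\beta$, put $z=a_\beta^i$ with $i=\lim_{\mathcal U}u_\beta$.

The sets $W$ satisfying $W\in\mathcal U\Leftrightarrow z\in W$ form an algebra. It contains the preimages of cylinders, and it contains $\{u_\beta=1\}$ if $p=a_\beta$. Suppose it contains $\mathcal A_\alpha$ and $a_\alpha\ne p$. Choose $n$ with $p\notin[a_\alpha|n]$. Then (2.1) shows that it contains $\{u_\alpha=1\}$. By induction, $\mathcal U$ converges to $z$, so $K$ is compact.

In a compact space, a decreasing sequence of clopen sets with intersection $\{z\}$ is a neighborhood base at $z$. This proves the second assertion.

By induction and (2.1), the indicator of a member of $\mathcal A_\alpha$ is constant on all fibers except possibly those of index less than $\alpha$. By the Stone–Weierstrass theorem, the span of these $\aleph_1$ indicators is dense in $C(K)$. The last assertion follows. □

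**Lemma 2** *Suppose that every closed subset of $K$ contains exactly one of $a_\alpha^0,a_\alpha^1$ for only countably many $\alpha$. Then $K$ is not fragmentable.*

*Proof* Let $\rho$ be any metric on $K$. There are $\epsilon>0$ and an uncountable set $I\subset\omega_1$ with $\rho(a_\alpha^0,a_\alpha^1)>\epsilon$ for $\alpha\in I$. Call the corresponding fibers *large*. Let $Y$ be the closed set of points all of whose neighborhoods contain uncountably many large fibers.

For all but countably many $\alpha\in I$, each set $\pi^{-1}[a_\alpha|n]$ contains uncountably many large fibers. Since $u_\alpha$ is constant on all but countably many fibers, Lemma 1 shows that $a_\alpha^0\in Y$ or $a_\alpha^1\in Y$ for such $\alpha$. By the hypothesis, $Y$ contains all but countably many large fibers.

Thus $Y\neq\emptyset$, and every open set meeting $Y$ contains a large fiber lying in $Y$. So every nonempty relatively open subset of $Y$ has diameter greater than $\epsilon$. □

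**Lemma 3**

(1) *If $\nu\in M(K)$, $\pi_*\nu=0$ and $\nu(\{a_\alpha^0\})=0$ for all $\alpha$, then $\nu=0$.*

(2) *If $(K')^d$ is hereditarily separable for every $d\ge1$, then so is $M(K)$.*

*Proof* For $h\in C(K)$, let $h^+(p)$ and $h^-(p)$ be the maximum and minimum of $h$ on $\pi^{-1}(p)$. Then $h^+$ is upper semicontinuous, $h^-$ is lower semicontinuous, and they agree outside a countable subset of $A$.

(1) The hypotheses imply that each point of $K'$ is $|\nu|$-null. Hence $\int h\,d\nu=\int h^+\,d\pi_*\nu=0$ for every $h$.

(2) By Lemma 1, $K\setminus K'$ is second countable. Remark 2.1 shows that all $K^d$, and therefore $K^\omega$, are hereditarily separable.

Let $N$ be the space of nonnegative atomless measures on $K$. Suppose that $\nu\in N$ and a net $(\nu_j)$ in $N$ satisfies $\pi_*\nu_j(U)\to\pi_*\nu(U)$ for every cylinder $U$. Since $\pi_*\nu$ is atomless,

$$
\limsup_j\int h\,d\nu_j\le\limsup_j\int h^+\,d\pi_*\nu_j\le\int h^+\,d\pi_*\nu=\int h\,d\nu .
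$$

Applying this also to $-h$ gives $\nu_j\to\nu$. So the topology of $N$ is induced by countably many real functions, and $N$ is second countable. Finally,

$$
(\nu,\nu',(c_j),(z_j))\longmapsto\nu-\nu'+\sum_jc_j\delta_{z_j}
$$

maps $N\times N\times\ell_1\times K^\omega$ continuously onto $M(K)$. Apply Remark 2.1. □

## 3 A splitting theorem

We now construct $K$. The construction depends on the following statement.

**Definition 3.1** We say that (IE) holds if there is a family $\mathcal F$ of at most $\aleph_1$ functions $\omega\to\omega$ such that every function $\omega\to\omega$ agrees with some member of $\mathcal F$ at infinitely many arguments.

**Theorem A** *There is a nonfragmentable splitting $K$ of $P$ over a set $A$ for which one of the following holds:*

(I) *Every continuous map into $A$ from a nonempty Baire metric space of weight at most $\aleph_1$ is constant on some nonempty open set.*

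(II) *The space $M(K)$ is hereditarily separable. For every countable $Q\subset A$, the set $A\setminus Q$ is covered by countably many closed subsets of $P$ disjoint from $Q$.*

*We can arrange* (I) *if* (IE) *fails, and* (II) *if* (IE) *holds.*

*Proof* **Case 1: (IE) fails.**

*Step 1: Construction.* Identify $P$ homeomorphically with $P\times P^\omega$, and let $\sigma_n:P\to P$ be the $n$th coordinate of the second factor. For $0<\alpha<\omega_1$, choose $e_\alpha:\omega\to\alpha$ taking each value in $\alpha$ infinitely often. Choose $a_0$ arbitrarily, and choose $a_\alpha$ recursively so that

$$
\sigma_n(a_\alpha)=a_{e_\alpha(n)}\qquad(n\in\omega,\ \alpha>0). \tag{3.1}
$$

The unused first factor allows us to make these points distinct.

Order $P$ lexicographically. Put $u_\alpha(z)=1$ exactly when $\pi(z)>a_\alpha$ or $z=a_\alpha^1$. Then (2.1) holds.

Let $Y\subset K$ be closed. If $a_\alpha$ is a limit of $\pi(Y)$ from both sides, then $a_\alpha^0,a_\alpha^1\in Y$ by Lemma 1. Only countably many points of $\pi(Y)$ are isolated in $\pi(Y)$ from one side. So $K$ is not fragmentable, by Lemma 2.

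*Step 2: A map with locally constant coordinates.* Call a map *nowhere constant* if it is constant on no nonempty open set. Suppose that $Z$ is a nonempty Baire metric space of weight at most $\aleph_1$ and that $t:Z\to A$ is continuous and nowhere constant.

A pair $(W,s)$ is *active* if $W\subset Z$ is nonempty and open, and $s:W\to A\setminus\{a_0\}$ is continuous and nowhere constant. Removing the closed nowhere dense set $t^{-1}(a_0)$ gives an active pair. An active pair $(W',s')$ is a *successor* of $(W,s)$ if $W'\subset W$ and $s'=\sigma_n\circ s|_{W'}$ for some $n$.

We claim that some active pair has no successor. Suppose otherwise. Restrictions of active pairs to nonempty open sets are active. Hence, for each active $(W,s)$, a maximal family of successors with pairwise disjoint domains covers a dense open subset of $W$. Start with one pair and repeat this choice at every level. By the Baire property, some point $z$ belongs to a domain at every level. By disjointness, these domains belong to a chain of successors $(W_m,s_m)$. By (3.1), the indices of $s_m(z)$ form a strictly decreasing sequence of ordinals. This contradiction proves the claim.

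Fix an active pair $(W,s)$ with no successor. For each $n$, the map $\sigma_n\circ s$ is locally constant on a dense open set $O_n\subset W$. Indeed, otherwise it is nowhere constant on some nonempty open set, and removing the preimage of $a_0$ gives a successor.

*Step 3: The contradiction.* Let $\mathcal B$ be a base of $W$ consisting of at most $\aleph_1$ nonempty sets. For $V\in\mathcal B$, put

$$
I(V,n)=\{\xi<\omega_1: a_\xi\in\sigma_n(s(V\cap O_n))\}.
$$

For every $V$ and $m$, some $I(V,n)$ with $n\ge m$ is uncountable. Otherwise all these sets lie in one countable ordinal $\beta$. If $z\in V\cap\bigcap_nO_n$ and $s(z)=a_\alpha$, then

$$
\alpha=\{e_\alpha(n):n\ge m\}\subset\beta .
$$

Thus $V$ is covered by the countably many nowhere dense sets $W\setminus O_n$ and $s^{-1}(a_\alpha)$, $\alpha\le\beta$, which is impossible.

There is a function $\gamma:\omega_1\to\omega$ that takes every value on every uncountable $I(V,n)$. To construct it, list the triples $(V,n,j)$ with $I(V,n)$ uncountable and $j\in\omega$ in a sequence of length at most $\omega_1$. For each triple, choose a previously unused $\xi\in I(V,n)$ and set $\gamma(\xi)=j$. Define $\gamma$ arbitrarily elsewhere.

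Since (IE) fails, some $g:\omega\to\omega$ agrees with each function $\gamma\circ e_\alpha$ only finitely often. Let $H_m$ consist of those $z\in W$ for which there are $n\ge m$ and $\xi$ with

$$
z\in O_n,\qquad\sigma_n(s(z))=a_\xi,\qquad\gamma(\xi)=g(n).
$$

The set $H_m$ is open by local constancy, and it is dense in $W$ by the choice of $\gamma$. Take $z\in\bigcap_mH_m$ and write $s(z)=a_\alpha$. Then $\gamma(e_\alpha(n))=g(n)$ for infinitely many $n$. This contradiction proves (I).

**Case 2: (IE) holds.**

*Step 1: The set $A$.* Identify $P$ with the power set of $\omega$. Choose coinfinite sets $a_\alpha$ such that, for $\beta<\alpha$, the set $a_\beta\setminus a_\alpha$ is finite and $a_\alpha\setminus a_\beta$ is infinite. This is the classical diagonal construction. At stage $\alpha$, choose an infinite set having finite intersection with each earlier set, divide it into two infinite parts, and let $a_\alpha$ be the complement of one part.

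If $Q\subset\{a_\beta:\beta<\gamma\}$, the closed sets

$$
\{p\subset\omega:a_\gamma\setminus p\subset\{0,\dots,n\}\},\qquad n\in\omega,
$$

miss $Q$ and cover $\{a_\alpha:\alpha\ge\gamma\}$. Adding countably many singletons gives the covering property in (II).

*Step 2: Guessing finite sets.* The underlying set $K'$ is now fixed. A set of $d$-tuples of points of $K'$ is *without repetitions* if no point occurs twice, either in one tuple or in different tuples. A finite such set, for any $d\ge1$, is a *block*.

For $\beta<\omega_1$, let $\theta_\beta$ map $\omega$ onto the countable set of blocks involving only indices less than $\beta$. With $\mathcal F$ as in (IE), list the sequences $\theta_\beta\circ g$, for $\beta<\omega_1$ and $g\in\mathcal F$, as $(G_\xi)_{\xi<\omega_1}$. Any sequence of blocks involves only countably many indices. Hence it agrees infinitely often with some $G_\xi$.

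Call $G_\xi$ *available at $\alpha$* if $\xi<\alpha$ and it involves only indices less than $\alpha$. At most countably many sequences are available at each $\alpha$. Each $G_\xi$ is available at all sufficiently large $\alpha$.

*Step 3: The functions $u_\alpha$.* An *$n$-box* in $K^d$ is a product $\prod_{j=1}^d\pi^{-1}[p_j|n]$. There are $2^{nd}$ of them. We choose $u_\alpha$ recursively to satisfy (2.1) and the following condition.

(∗) Let $G$ be available at $\alpha$, let $\emptyset\ne J\subset\{1,\dots,d\}$ and $\tau\in\{0,1\}^J$, and let $W$ be a product of $d$ members of $\mathcal A_\alpha$. Then, for all sufficiently large $n$, the following holds. If $\Gamma$ is an $n$-box whose factors with $j\in J$ equal $\pi^{-1}[a_\alpha|n]$, and $T=G(n)\cap W\cap\Gamma$ has at least $n^2$ members, then

$$
|\{z\in T:u_\alpha(z_j)=\tau_j\text{ for }j\in J\}|\ge2^{-d-1}|T|. \tag{3.2}
$$

At stage $\alpha$, list the available sequences as $G^0,G^1,\dots$; the list may be finite or empty. Let $Z_\alpha$ be the set of points $z$ such that, for some $m\le n$, the point $z$ occurs in $G^m(n)$ and $\pi(z)\in[a_\alpha|n]$. Assign to the points of this countable set independent, uniformly distributed values in $\{0,1\}$.

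Fix the data in (∗), with $G=G^m$, and let $n\ge m$. For $z\in T$ and $j\in J$, the points $z_j$ are distinct members of $Z_\alpha$. So the members of $T$ receive the pattern $\tau$ independently, each with probability at least $2^{-d}$. By Hoeffding's inequality [23], the probability that (3.2) fails for at least one admissible $\Gamma$ is at most

$$
2^{nd}\exp(-2\cdot4^{-d-1}n^2).
$$

This is summable in $n$, and there are only countably many choices of data. By the Borel–Cantelli lemma, almost every assignment satisfies (∗). Fix one such assignment.

All points of $Z_\alpha$ have index less than $\alpha$, so $\mathcal A_\alpha$ separates them. Each ring

$$
R_n=\pi^{-1}\bigl([a_\alpha|n]\setminus[a_\alpha|n+1]\bigr)
$$

contains only finitely many of them. Choose $V_n\in\mathcal A_\alpha$ with $V_n\subset R_n$ that contains exactly those points of $Z_\alpha\cap R_n$ with value $1$. Let $u_\alpha$ be the indicator of $\{a_\alpha^1\}\cup\bigcup_nV_n$. It extends the assignment and satisfies (2.1).

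*Step 4: Closures.* We prove the following statement.

(∗∗) Let $\mathcal D\subset(K')^d$ be countable and without repetitions. There is $\delta<\omega_1$ such that $k\in\overline{\mathcal D}$ whenever all coordinates of $k\in(K')^d$ have index at least $\delta$ and every box containing $k$ contains infinitely many members of $\mathcal D$.

For each $n$, choose a block $G(n)\subset\mathcal D$ with at least $n^3$ members in every $n$-box that contains infinitely many members of $\mathcal D$. Choose $\xi$ with $G_\xi(n)=G(n)$ for infinitely many $n$. Choose $\delta$ so that $G_\xi$ is available at every $\alpha\ge\delta$.

Let $k$ be as in (∗∗), and let $\alpha_1<\dots<\alpha_l$ be the distinct indices of its coordinates. Let $J_e$ be the set of positions with index $\alpha_e$, and let $\Gamma_n$ be the $n$-box containing $k$. Put

$$
T_0(n)=G_\xi(n)\cap\Gamma_n,\qquad
T_e(n)=\{z\in T_{e-1}(n):u_{\alpha_e}(z_j)=u_{\alpha_e}(k_j)\text{ for }j\in J_e\}.
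$$

Then $T_{e-1}(n)=G_\xi(n)\cap W_e\cap\Gamma_n$, where $W_e$ is a product of members of $\mathcal A_{\alpha_e}$ that does not depend on $n$.

For large $n$ we have $2^{-d(d+1)}n^3\ge n^2$. Hence, for every sufficiently large $n$ with $G_\xi(n)=G(n)$, successive applications of (∗) give

$$
|T_e(n)|\ge2^{-e(d+1)}n^3\qquad(e=0,\dots,l).
$$

In particular, $T_l(n)\ne\emptyset$. Its members belong to $\mathcal D$ and to the product of the $n$th basic neighborhoods of the $k_j$ described in Lemma 1. This proves (∗∗).

*Step 5: Hereditary separability.* Suppose that $d\ge1$ is minimal such that $(K')^d$ contains a left-separated sequence $(k^\beta)_{\beta<\omega_1}$. Each set $\{z:z_i=z_j\}$, $i\ne j$, and each set $\{z:z_j=w\}$, $w\in K'$, is homeomorphic to $(K')^{d-1}$. It therefore contains only countably many terms. Passing to a subsequence of length $\omega_1$, we may assume that the sequence is without repetitions.

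Choose $\gamma<\omega_1$ so that $\mathcal D=\{k^\beta:\beta<\gamma\}$ has infinitely many members in each box that contains uncountably many terms. Take $\delta$ from (∗∗). For all but countably many $\beta$, every box containing $k^\beta$ contains uncountably many terms, and all coordinates of $k^\beta$ have index at least $\delta$. For such $\beta\ge\gamma$, we get $k^\beta\in\overline{\mathcal D}$, a contradiction. Lemma 3(2) now completes the proof of (II).

*Step 6: Nonfragmentability.* Let $Y\subset K$ be closed. Choose a countable $\mathcal D\subset Y\cap K'$ with infinitely many points over each cylinder that contains uncountably many points of $\pi(Y)\cap A$. By (∗∗) with $d=1$, for all but countably many $a_\alpha\in\pi(Y)$, both $a_\alpha^0$ and $a_\alpha^1$ lie in $\overline{\mathcal D}\subset Y$. By Lemma 2, $K$ is not fragmentable. □

*Remark 3.1* Statement (IE) is equivalent to the existence of a nonmeager set of reals of size $\aleph_1$ [24, Section 2.4]. It holds under the continuum hypothesis, and it fails under Martin's axiom with $2^{\aleph_0}>\aleph_1$. The proof covers both cases, so Theorem A is a theorem of ZFC.

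## 4 Generic convergence

From now on, $K$ is the space of Theorem A and $E=C(K)$. Let $X\subset M(K)$ be nonempty and compact, let $f:X\times X\to\mathbb R$ be monotone, and let $\varphi:X\to(-\infty,+\infty]$ be proper and lower semicontinuous. Put $X_\varphi=\operatorname{dom}\varphi$ and

$$
\Phi(x,y)=f(x,y)+\varphi(y)-\varphi(x)\qquad(x,y\in X_\varphi).
$$

Denote by $S(h)$ the possibly empty solution set of (EP$_h$). Monotonicity gives

$$
\Phi(z,x)\le\langle h,x-z\rangle\qquad(x\in S(h),\ z\in X_\varphi), \tag{4.1}
$$

and hence

$$
\langle h-h',x-x'\rangle\ge0\qquad(x\in S(h),\ x'\in S(h')). \tag{4.2}
$$

The following standard property of monotone maps underlies Kenderov's work [2].

**Lemma 4.1** *Let $g\in E$.*

(1) *Let $B\subset E$ and choose $x_h\in S(h)$ for $h\in B$. If $h_0\in\operatorname{int}\overline B$ and $x\in S(h_0)$, then $\langle g,x\rangle\le\sup_{h\in B}\langle g,x_h\rangle$.*

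(2) *For all $h$ outside a meager set, $\langle g,\cdot\rangle$ is constant on $S(h)$.*

*Proof* (1) Choose $r>0$ and $h_n\in B$ with $h_n\to h_0+rg$. Since $X$ is bounded, (4.2) gives

$$
0\le\langle h_n-h_0,x_{h_n}-x\rangle=r\langle g,x_{h_n}-x\rangle+o(1).
$$

(2) For rationals $p<q$, let $B$ be the set of $h$ for which $\langle g,\cdot\rangle$ takes on $S(h)$ both a value at most $p$ and a value at least $q$. By (1), $B$ does not meet $\operatorname{int}\overline B$. So $B$ is nowhere dense. □

**Theorem 4.1** *Assume that*

(a) *$X\subset K$, or*

(b) *$f$ is continuous on $X\times X$.*

*Then there is a dense residual set $\Omega\subset C(K)$ such that $S(h)$ has at most one point for every $h\in\Omega$. If $K$ satisfies alternative* (I) *of Theorem A, neither* (a) *nor* (b) *is needed.*

*Proof* Suppose that $S(h)$ has at least two points for a nonmeager set of $h$.

*Step 1: Selecting an atom.* Apply Lemma 4.1(2) to the indicators of the preimages of cylinders. For a nonmeager set of $h$, we obtain two different solutions with the same image under $\pi_*$. By Lemma 3(1), they give different masses to some point $a_\alpha^0$. Put $t(h)=a_\alpha$, and let $x_h$ be one of these solutions with $x_h(\{a_\alpha^0\})\ne0$.

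The measure $m_h=\pi_*|x_h|$ has an atom at $t(h)$. Hence there are a rational $c>0$ and a cylinder $U\ni t(h)$ with

$$
m_h(\{t(h)\})>2c,\qquad m_h(U\setminus\{t(h)\})<c. \tag{4.3}
$$

There are countably many pairs $(c,U)$. So one pair works for all $h$ in a nonmeager set $B$.

For fixed $\alpha$, apply Lemma 4.1(2) to the indicators of the basic neighborhoods of $a_\alpha^0$. For $h$ outside a meager set, all members of $S(h)$ give the same mass to $a_\alpha^0$. Therefore

$$
\{h\in B:t(h)=a\}\ \text{ is meager for each }a\in A. \tag{4.4}
$$

*Step 2: Alternative* (I). For a cylinder $V\subset U$, put $B_V=\{h\in B:t(h)\notin V\}$. By (4.3), $m_h(V)<c$ for $h\in B_V$. Apply Lemma 4.1(1) to all $g$ of norm at most $1$ supported in the clopen set $\pi^{-1}V$. This gives $m_h(V)\le c$, and hence $t(h)\notin V$, for every $h\in B\cap\operatorname{int}\overline{B_V}$.

Remove from $B$ the countably many nowhere dense sets $\overline{B_V}\setminus\operatorname{int}\overline{B_V}$. On the remainder, $t(h)\in V$ implies $h\notin\overline{B_V}$. So $t$ is continuous there.

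By the Banach category theorem, the remainder has a nonempty subset $Z$ all of whose nonempty relatively open subsets are nonmeager in $E$. Then $Z$ is a Baire metric space, of weight at most $\aleph_1$ by Lemma 1. By (I), $t$ is constant on a nonempty open subset of $Z$. This contradicts (4.4).

*Step 3: Alternative* (II). For the rest of the proof assume (II). Let $B_0\subset B$ be nonmeager and let $D\subset B$ be countable. By (4.4) and the covering property in (II), there is a closed set $F\subset P$ disjoint from $t(D)$ such that

$$
B_F=\{h\in B_0:t(h)\in F\}
$$

is nonmeager. Its closure has an interior point. Consequently there are $h\in B_F$ and $r>0$ with

$$
h+rg\in\overline{B_F}\qquad\text{whenever }\|g\|\le1. \tag{4.5}
$$

We choose $B_0$ and $D$ separately for (b) and (a).

*Step 4: Assumption* (b). Put $B_0=B$. Since $M(K)\times\mathbb R$ is hereditarily separable, there is a countable $D\subset B$ such that the pairs $(x_k,\varphi(x_k))$, $k\in D$, are dense among those with $k\in B$.

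Take $F,h,r$ from Step 3, and put $x=x_h$ and $\epsilon=rc/4$. By continuity and compactness, the functions $f(z,\cdot)$, $z\in X$, are equicontinuous. So there is $h'\in D$ such that $x'=x_{h'}$ satisfies

$$
\langle h,x-x'\rangle\le\epsilon,\qquad\Phi(z,x')\le\Phi(z,x)+\epsilon\quad(z\in X_\varphi). \tag{4.6}
$$

Since $t(h')\in U\setminus F$, there is a cylinder $V$ with $t(h')\in V\subset U\setminus F$. By (4.3), some $g$ of norm at most $1$ supported in $\pi^{-1}V$ satisfies $\langle g,x'\rangle>2c$. By (4.5), choose $h''\in B_F$ so close to $h+rg$ that

$$
|\langle h''-h-rg,y-z\rangle|\le\epsilon\qquad(y,z\in X).
$$

Put $x''=x_{h''}$. As $t(h'')\in F$, (4.3) gives $\langle g,x''\rangle<c$. Using $x''\in S(h'')$, then (4.6), and finally (4.1), we obtain

$$
\begin{aligned}
0&\le\Phi(x'',x')-\langle h'',x'-x''\rangle\\
&\le\bigl[\Phi(x'',x)-\langle h,x-x''\rangle\bigr]+3\epsilon-r\langle g,x'-x''\rangle\\
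&\le3\epsilon-rc<0,
\end{aligned}
$$

a contradiction.

*Step 5: Assumption* (a). Now $x_k$ is a point of the fiber over $t(k)$ for each $k\in B$.

For $\eta>0$, let $B^\eta$ consist of those $k\in B$ whose two values on that fiber differ by more than $2\eta$. If $k\in B^\eta$ and $\|k-k_0\|<\eta$, then $k_0$ is nonconstant on the fiber over $t(k)$. For fixed $k_0$, Lemma 1 leaves only countably many possibilities for $t(k)$. By (4.4) and the Banach category theorem, $B^\eta$ is meager. Hence

$$
B_0=\{k\in B:k\text{ is constant on }\pi^{-1}(t(k))\}
$$

is nonmeager.

Say that $k\in B_0$ *fits* a cylinder $V$ and a rational $\epsilon>0$ if $t(k)\in V$ and the oscillation of $k$ on $\pi^{-1}V$ is less than $\epsilon$. By Lemma 1, for each $k\in B_0$ and each $\epsilon$ there is such a $V$. Form a countable set $D$ by choosing one function for each pair $(V,\epsilon)$ that is fitted by some member of $B_0$.

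Take $F,h,r$ from Step 3 and a positive rational $\epsilon<r/8$. Choose $V$ and $h'\in D$ so that both $h$ and $h'$ fit $(V,\epsilon)$. Choose a cylinder $V'$ with $t(h')\in V'\subset V\setminus F$, and put

$$
g=\tfrac12(\mathbf 1_V+\mathbf 1_{V'})\circ\pi .
$$

By (4.5), there is $h''\in B_F$ with $\|h''-h-rg\|<\epsilon$. Write $x,x',x''$ for $x_h,x_{h'},x_{h''}$. Then $g(x)=\frac12$, $g(x')=1$ and $g(x'')\in\{0,\frac12\}$.

Inequality (4.2) for $h''$ and $h$ gives $r(g(x'')-\frac12)+2\epsilon\ge0$. So $g(x'')=\frac12$, and $x''\in\pi^{-1}V$. Inequality (4.2) for $h''$ and $h'$ now gives

$$
0\le\bigl[h(x'')-h(x')\bigr]+\bigl[h'(x')-h'(x'')\bigr]-\frac r2+2\epsilon<4\epsilon-\frac r2<0 .
$$

This contradiction completes the proof. □

We now combine Theorem 4.1 with the compactness argument of [4, Theorem A]. The bifunction, the constraint set and the solution may all be approximate.

**Theorem 4.2** *Suppose that either $X\subset K$ and $f$ is upper semicontinuous on $X\times X$, or $f$ is continuous on $X\times X$. Let $h\in\Omega$, and assume:*

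(1) *$\Phi_n\to\Phi$ uniformly on $X_\varphi\times X_\varphi$;*

(2) *$X_n\subset X_\varphi$, and each $y\in X_\varphi$ is the limit of points $y_n\in X_n$ with $\varphi(y_n)\to\varphi(y)$;*

(3) *$x_n\in X_n$ and $\Phi_n(x_n,y)\ge\langle h,y-x_n\rangle-\epsilon_n$ for all $y\in X_n$, where $\epsilon_n\to0$.*

*Then* (EP$_h$) *has exactly one solution, and $(x_n)$ converges to it in the weak\* topology.*

*Proof* Let $x$ be a cluster point of $(x_n)$, and let $y\in X_\varphi$. For $y_n$ as in (2), we have

$$
\varphi(x_n)\le f(x_n,y_n)+\varphi(y_n)-\langle h,y_n-x_n\rangle+o(1).
$$

Passing to a subnet converging to $x$ gives $\varphi(x)\le f(x,y)+\varphi(y)-\langle h,y-x\rangle$. Hence $x\in S(h)$. By compactness and Theorem 4.1, the sequence has exactly one cluster point, and it converges to that point. □

*Remark 4.1* If $X_n=X_\varphi$ for all $n$, we may take $y_n=y$. For $X\subset K$ it then suffices that $f$ be upper semicontinuous in its first variable, which is the continuity assumption of [4, Section 4].

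## 5 Applications

We specialize the results of Section 4 to three classical problems. The first gives the result announced in the title.

### 5.1 Minimization problem

For $f=0$, the problem (EP$_h$) is to minimize $\varphi-\langle h,\cdot\rangle$ on $X$. A solution always exists, and by Theorem 4.1 it is unique for generic $h$.

**Proposition 5.1** *The space $C(K)$ is weak Asplund, and its dual unit ball is not weak\* fragmentable.*

*Proof* The dual ball contains $K$, and fragmentability passes to subspaces. This proves the second assertion.

Let $\psi:E\to\mathbb R$ be convex and $L$-Lipschitz. Its conjugate $\psi^*$ is proper, weak* lower semicontinuous, and infinite outside $X=\{x\in E^*:\|x\|\le L\}$. With $\varphi=\psi^*|_X$ and $f=0$, we have $S(h)=\partial\psi(h)$. By Theorem 4.1(b), this set is a singleton for generic $h$, and $\psi$ is Gâteaux differentiable at these points [25].

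Every continuous convex function on an open convex set agrees locally with a Lipschitz convex function on $E$. Its set of nondifferentiability is therefore locally meager, and hence meager by the Banach category theorem. □

A Banach space with a Lipschitz Gâteaux smooth bump function has a weak* fragmentable dual [10]. Thus $C(K)$ is also a ZFC example of a weak Asplund space with no such bump.

### 5.2 Variational inequality problem

Let $X$ and $\varphi$ be as in Section 4. Let $T:X\to C(K)$ be weak*-to-norm continuous, with $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in X$.

**Proposition 5.2** *For generic $h\in C(K)$, at most one $x\in X_\varphi$ satisfies*

$$
\langle T(x)-h,y-x\rangle+\varphi(y)-\varphi(x)\ge0\qquad\text{for all }y\in X.
$$

*For these $h$, every approximating sequence as in Theorem 4.2 converges weak\* to a solution.*

*Proof* The bifunction $f(x,y)=\langle T(x),y-x\rangle$ is monotone. It is continuous because $X$ is bounded. Apply Theorems 4.1 and 4.2. □

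### 5.3 Saddle point problem

Partition $K$ into nonempty clopen sets $K_1$ and $K_2$. Let $X_i\subset M(K_i)$ be nonempty and compact, let $\varphi_i:X_i\to\mathbb R$ be lower semicontinuous, and let $L:X_1\times X_2\to\mathbb R$ be continuous. The first player minimizes, and the second maximizes,

$$
L(x_1,x_2)+\varphi_1(x_1)-\varphi_2(x_2)-\langle h_1,x_1\rangle+\langle h_2,x_2\rangle .
$$

**Proposition 5.3** *For generic $(h_1,h_2)\in C(K_1)\times C(K_2)$, this game has at most one saddle point.*

*Proof* Identify $C(K)$ with $C(K_1)\times C(K_2)$. Put

$$
X=X_1\times X_2,\qquad\varphi(x)=\varphi_1(x_1)+\varphi_2(x_2),\qquad f(x,y)=L(y_1,x_2)-L(x_1,y_2).
$$

Then $f$ is continuous and monotone, and the saddle points are exactly the solutions of (EP$_h$). Apply Theorem 4.1(b). □

## 6 Conclusion

We have shown in ZFC that generic uniqueness for minimization problems does not require a fragmenting metric. On the space constructed here, generic uniqueness also holds for every monotone problem on a closed subset of $K$, and for monotone problems on compact sets of measures with a continuous bifunction and a lower semicontinuous cost. Generic convergence follows under upper semicontinuity.

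Two limitations remain. For arbitrary discontinuous monotone bifunctions on sets of measures, we have proved generic uniqueness only under alternative (I), which is available when (IE) fails. We also do not decide whether ZFC yields a weak Asplund space whose dual lies outside Stegall's class, as the example of [14] does under additional axioms.
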